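\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A Short Convergence Proof for the Global Newton Method for Nonsmooth Vector Fields on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the convergence theorem of de Oliveira and Oliveira for the Newton method with a nonmonotone line search of memory $M$. For $M\geq1$ the theorem is false as stated, and we give a smooth counterexample on the real line. We prove it under one further condition, which is void for $M=0$, is used tacitly in the original proof, and is necessary for the conclusion. The new proof needs neither the Grippo--Lampariello--Lucidi induction nor a local convergence theorem for the Newton method.
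\end{abstract}

\section{Introduction}

In this paper, we study a globalized Newton method for the equation $X(p)=0$, where $X$ is a locally Lipschitz continuous vector field on a Riemannian manifold. The local method is due to Qi and Sun \cite{QiSun} in Euclidean space and to de Oliveira and Ferreira \cite{OF} on manifolds. For smooth fields, it was globalized by a monotone line search in \cite{BFFY}; see also \cite{BFF}. De Oliveira and Oliveira \cite{OO} combined the nonsmooth method with the nonmonotone line search of \cite{GLL}. Their main result, \cite[Theorem~20]{OO}, supposes that the initial level set of $\|X\|$ is bounded and that a regularity and semismoothness condition {\bf A1}, with exponent $\mu$, holds at one accumulation point $p_*$ of the iterates. It asserts that $X(p_*)=0$ and that the iterates converge to $p_*$ with order $1+\mu$.\footnote{All our statements about \cite{OO} refer to the arXiv text of June 2020. We have not compared it with the journal version.}

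Nonmonotone Newton methods for equations have long been studied in Euclidean space; see, for example, \cite{Bon,BT,Ralph}. The standard analysis of the line search, to which \cite{OO} appeals, is that of \cite{GLL}. It shows that the reference values decrease, selects the indices at which they are attained, and runs an induction backwards from these indices. This induction is still in use; see \cite[Proposition~4.1]{JW}. For Lipschitz continuous gradients, Dai \cite{Dai} instead carries the smallness of the gradient forward through each block of iterations. Both arguments need a bound on the search directions along the whole sequence, which a hypothesis at a single accumulation point does not supply.

Our aim is a simpler proof of the theorem of \cite{OO}. Its literal statement cannot be proved, because it fails for every memory $M\geq1$ (Theorem~\ref{th:ex}). We therefore add a condition {\bf A2} on those steps that increase $\|X\|$. Under the hypotheses of \cite{OO}, this condition is equivalent to the conclusion (Theorem~\ref{th:main}), so our proof covers every instance in which the original assertion is true.

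Two observations make the proof short. First, either the values $\|X(p_k)\|$ are eventually monotone, or their upper limit is approached by steps that increase them. In each case it suffices to examine a single step, which removes the induction of \cite{GLL}. Second, near a singularity every damped Newton step reduces the distance to it. Convergence thus follows before anything is known about the step sizes, and no local convergence theorem is needed. We use no result of \cite{OO} or \cite{GLL}.

The text has the following plan. Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:pre} collects the local facts we need. In Section~\ref{sec:gnm}, we state the method and prove its convergence. Section~\ref{sec:ex} contains the counterexample, and Section~\ref{sec:con} some final comments.

\section{Notations and Definitions}\label{sec:not}

In this section, we fix our geometric notation; for background, see \cite{Sakai}. Throughout, $\mathbb{M}$ is a connected, complete, finite-dimensional Riemannian manifold with distance $d$, so its closed bounded subsets are compact. We write $B_\delta(p)$ for an open ball and $r_p$ for the {\it injectivity radius} at $p$. The {\it exponential map} is smooth on $T\mathbb{M}$ and satisfies $D\exp_p(0)=I$ and $d(p,\exp_pv)\leq\|v\|$.

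If $d(p,\bar p)<r_{\bar p}$, exactly one minimal geodesic $[0,1]\to\mathbb{M}$ runs from $p$ to $\bar p$. Its initial velocity $\exp_p^{-1}\bar p$ has norm $d(p,\bar p)$, and the {\it parallel transport} $P_{p\bar p}$ along it is a linear isometry. Linear maps carry the operator norm, $V^T$ is the adjoint of $V$, and $f'$ is the gradient of a function $f$. A {\it singularity} of a vector field is a point at which it vanishes.

\begin{definition}
A sequence $\{p_k\}$ converges to $p_*$ with order $1+\mu$ if $p_k\to p_*$ and, for some constant $c$, we have $d(p_{k+1},p_*)\leq c\,d(p_k,p_*)^{1+\mu}$ for all large $k$.
\end{definition}

\section{Preliminary Results}\label{sec:pre}

Here, we recall the setting of \cite{OF,OO} and record two standard local estimates.

\begin{definition}
A vector field $X$ is locally Lipschitz continuous if every point has a neighborhood and a constant $L$ such that, for any geodesic segment $\gamma$ joining points $p,q$ of the neighborhood, $X(q)$ differs from the parallel transport of $X(p)$ along $\gamma$ by at most $L$ times the length of $\gamma$. Its Clarke generalized covariant derivative $\partial X(p)$ is the convex hull of all limits of $P_{q_ip}\nabla X(q_i)P_{q_ip}^{-1}$, where $q_i\to p$ and $X$ is differentiable at each $q_i$. The field is regular at $p$ if every element of $\partial X(p)$ is invertible.
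\end{definition}

From now on, $X$ is locally Lipschitz continuous. We quote one basic fact, \cite[Proposition~3.1]{OF}, which is the Riemannian form of \cite[Proposition~2.6.2]{Clarke}: {\it the set $\partial X(\bar p)$ is nonempty and compact, and for each $\eta>0$, all $p$ close enough to $\bar p$ and all $V\in\partial X(p)$, the operator $P_{p\bar p}VP_{p\bar p}^{-1}$ lies within distance $\eta$ of $\partial X(\bar p)$.}

\begin{lemma}\label{le:loc}
Let $X$ be regular at $\bar p$, let $\lambda\geq\max\{\|V^{-1}\|:V\in\partial X(\bar p)\}$, and let $\kappa>1$. For every sufficiently small $\rho>0$ and every $p\in B_\rho(\bar p)$:
\begin{itemize}
\item[(i)] each $V\in\partial X(p)$ is invertible, with $\|V^{-1}\|\leq\kappa\lambda$;
\item[(ii)] $d(\exp_pu,\exp_pv)\leq\kappa\|u-v\|$ whenever $\|u\|,\|v\|\leq2\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
The quoted fact, with $\eta=1/\lambda-1/(\kappa\lambda)$, gives $\|Vw\|\geq(1/\lambda-\eta)\|w\|=\|w\|/(\kappa\lambda)$ for all $w\in T_p\mathbb{M}$. This is (i). The continuous function $(p,w)\mapsto\|D\exp_p(w)\|$ equals $1$ at $(\bar p,0)$, so it is at most $\kappa$ nearby. Integration along the segment from $u$ to $v$ gives (ii).
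\end{proof}

The hypothesis of \cite{OO} at a point $\bar p$ reads as follows.

\begin{itemize}
\item[{\bf A1.}] There are $0<\delta<r_{\bar p}$, $\mu\in[0,1]$, $\lambda\geq\max\{\|V^{-1}\|:V\in\partial X(\bar p)\}$ and $\epsilon>0$ with $\epsilon\lambda<1$ such that, for all $p\in B_\delta(\bar p)$, every $V\in\partial X(p)$ is invertible, $\|V^{-1}\|\leq\lambda/(1-\epsilon\lambda)$, and
\begin{equation}\label{eq:A1}
\left\|X(\bar p)-P_{p\bar p}\left[X(p)+V\exp_p^{-1}\bar p\right]\right\|\leq\epsilon\,d(p,\bar p)^{1+\mu}.
\end{equation}
\end{itemize}

\section{Global Version of the Newton Method}\label{sec:gnm}

In this section, we state and analyze the method of \cite{OO}. Its merit function is $\varphi(p):=\frac12\|X(p)\|^2$. We keep the standing assumption of that paper: $\varphi$ is continuously differentiable, with $\varphi'(p)=V^TX(p)$ for every $V\in\partial X(p)$. We abbreviate $\varphi_k:=\varphi(p_k)$.

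\medskip
\hrule
\begin{algorithm}\label{alg}
{\bf Global Newton method}
\begin{description}
\item[Step 0.] Fix $\beta\in(0,1)$, $\sigma\in(0,1/2)$, an integer $M\geq0$ and $p_0\in\mathbb{M}$. Put $k=0$.
\item[Step 1.] Stop if $X(p_k)=0$.
\item[Step 2.] Select $V_k\in\partial X(p_k)$. If $X(p_k)+V_kv=0$ is solvable, let $v_k$ be a solution and call $k$ a Newton index. If not, let $v_k=-\varphi'(p_k)$. Stop if $v_k=0$.
\item[Step 3.] Put $R_k:=\max_{0\leq j\leq m_k}\varphi_{k-j}$, where $m_0=0$ and $0\leq m_k\leq\min\{m_{k-1}+1,M\}$ for $k\geq1$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ such that
\begin{equation}\label{eq:test}
\varphi(\exp_{p_k}(\alpha v_k))\leq R_k+\sigma\alpha\langle\varphi'(p_k),v_k\rangle.
\end{equation}
\item[Step 4.] Put $p_{k+1}=\exp_{p_k}(\alpha_kv_k)$, increase $k$ by one, and return to Step~1.
\end{description}
\end{algorithm}
\hrule
\medskip

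The slope $\langle\varphi'(p_k),v_k\rangle$ equals $-\|X(p_k)\|^2$ at a Newton index and $-\|v_k\|^2$ at any other index. Since it is negative and $R_k\geq\varphi_k$, the test \eqref{eq:test} holds for small $\alpha$, so $\alpha_k$ exists. Since $\varphi_{k+1}\leq R_k$, all iterates lie in
$$
\Omega_0:=\{p\in\mathbb{M}:\varphi(p)\leq\varphi(p_0)\}.
$$
As in \cite{OO}, we consider infinite sequences, so that $X(p_k)\neq0$ for all $k$. Our additional condition concerns only the set of {\it uphill indices} $U:=\{k:\varphi_{k+1}>\varphi_k\}$.

\begin{itemize}
\item[{\bf A2.}] There is $C>0$ such that every sufficiently large $k\in U$ is a Newton index and satisfies $\|v_k\|\leq C\|X(p_k)\|$.
\end{itemize}

\begin{remark}\label{re:A2}
Condition {\bf A2} holds in each of the following situations.
\begin{itemize}
\item[(i)] $M=0$. In this case $U$ is empty.
\item[(ii)] For large $k$, the operators $V_k$ are invertible and $\|V_k^{-1}\|$ is bounded. The proofs of \cite[Theorems~19 and~20]{OO} establish this for the iterates in $B_\delta(p_*)$, and then use it for the whole sequence.
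\item[(iii)] $\Omega_0$ is bounded and $X$ is regular at every accumulation point of $\{p_k\}$, for instance because it is regular on $\Omega_0$. Indeed, if (ii) failed, it would fail along a convergent subsequence, contrary to Lemma~\ref{le:loc}(i).
\end{itemize}
\end{remark}

\subsection{Global Convergence Analysis}

We first show that $p_*$ is a singularity, and then turn to convergence. Set
$$
\bar\varphi:=\limsup_{k\to\infty}\varphi_k.
$$
The next lemma is the classical lower bound for Armijo step sizes, compare \cite[Section~1.2]{Ber}, applied to steps that end near the level $\bar\varphi$.

\begin{lemma}\label{le:step}
Suppose that $\Omega_0$ is bounded. Let $K$ be an infinite set of Newton indices such that $\{v_k\}_{k\in K}$ is bounded and $\lim_{k\in K}\varphi_{k+1}=\bar\varphi$. Then $\lim_{k\in K}\|X(p_k)\|=0$.
\end{lemma}

\begin{proof}
If not, we may shrink $K$ so that $\|X(p_k)\|^2\geq\eta>0$ on $K$. The derivative $\frac{d}{dt}\varphi(\exp_p(tv))$ is continuous in $(t,p,v)$, and the pairs $(p_k,v_k)$, $k\in K$, lie in a compact subset of $T\mathbb{M}$. Comparing with the value at $t=0$, we find $\tau\in(0,1]$ such that
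$$
\frac{d}{dt}\varphi(\exp_{p_k}(tv_k))\leq-\|X(p_k)\|^2+(1-\sigma)\eta\leq-\sigma\|X(p_k)\|^2,\qquad t\in[0,\tau],\quad k\in K.
$$
By integration, every $\alpha\in(0,\tau]$ satisfies \eqref{eq:test}. Hence $\alpha_k\geq\beta\tau$, and $\varphi_{k+1}\leq R_k-\sigma\beta\tau\eta$ on $K$. But $R_k=\varphi_j$ for some $j\geq k-M$, so $\limsup_kR_k\leq\bar\varphi$. In the limit we get $\bar\varphi\leq\bar\varphi-\sigma\beta\tau\eta$, a contradiction.
\end{proof}

The following result replaces \cite[Theorem~19]{OO}. Its proof ends with the observation that a small residual forces a small step, and hence a small next residual. Dai \cite{Dai} uses the analogous fact for gradients repeatedly; here one application is enough.

\begin{theorem}\label{th:sing}
Suppose that $\Omega_0$ is bounded, that {\bf A2} holds, and that $X$ is regular at an accumulation point $p_*$ of $\{p_k\}$. Then $X(p_*)=0$.
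\end{theorem}

\begin{proof}
Suppose that $U$ is finite. Then $\{\varphi_k\}$ is eventually nonincreasing, so $\varphi_k\to\bar\varphi$. Choose $K$ with $\lim_{k\in K}p_k=p_*$. By Lemma~\ref{le:loc}(i), the large elements of $K$ are Newton indices and their directions $v_k$ are bounded. Lemma~\ref{le:step} gives $X(p_*)=0$.

Suppose that $U$ is infinite. If $j$ is the largest element of $U$ not exceeding $k$, then $\varphi_{k+1}\leq\varphi_{j+1}$, and $j\to\infty$ as $k\to\infty$. Hence there is an infinite set $K\subset U$ with $\lim_{k\in K}\varphi_{k+1}=\bar\varphi$. By {\bf A2} and $\|X(p_k)\|\leq\|X(p_0)\|$, Lemma~\ref{le:step} applies to the large elements of $K$. Along $K$, therefore,
$$
\varphi_k\to0\qquad\text{and}\qquad d(p_k,p_{k+1})\leq\|v_k\|\leq C\|X(p_k)\|\to0.
$$
Since $\varphi$ is uniformly continuous on the compact set $\Omega_0$, we obtain $\bar\varphi=\lim_{k\in K}\varphi_{k+1}=0$. Thus $\varphi(p_*)=0$.
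\end{proof}

We can now prove the main theorem. Below, $L$ is a Lipschitz constant of $X$ near $p_*$.

\begin{theorem}\label{th:main}
Let $\{p_k\}$ be generated by Algorithm~\ref{alg}. Suppose that $\Omega_0$ is bounded and that $X$ satisfies {\bf A1} at an accumulation point $p_*$ of $\{p_k\}$. Then the following are equivalent:
$$
\text{(a) {\bf A2} holds;}\qquad\text{(b) }X(p_*)=0;\qquad\text{(c) }p_k\to p_*.
$$
When they hold, the convergence has order $1+\mu$. If moreover
\begin{equation}\label{eq:small}
\mu>0\qquad\text{or}\qquad\frac{L\epsilon\lambda^2}{1-\epsilon\lambda}<\sqrt{1-2\sigma},
\end{equation}
then $\alpha_k=1$ for all large $k$, and
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\frac{d(p_{k+1},p_*)}{d(p_k,p_*)^{1+\mu}}\leq\epsilon\lambda.
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{th:sing} shows that (a) implies (b), and Lemma~\ref{le:loc}(i) shows that (c) implies (a). Assume (b). Fix $\kappa>1$ with $\theta:=\kappa^2\epsilon\lambda<1$. Take $\rho\leq\min\{\delta,1\}$ so small that Lemma~\ref{le:loc} applies at $p_*$ and $\|X(p)\|\leq L\,d(p,p_*)$ on $B_\rho(p_*)$.

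Write $d_k:=d(p_k,p_*)>0$. If $d_k<\rho$, then $v_k=-V_k^{-1}X(p_k)$, and the vector $u_k:=\exp_{p_k}^{-1}p_*$ has norm $d_k$. By \eqref{eq:A1},
\begin{equation}\label{eq:dir}
\|u_k-v_k\|=\left\|V_k^{-1}\left[X(p_k)+V_ku_k\right]\right\|\leq\kappa\lambda\epsilon\,d_k^{1+\mu}\leq\theta d_k.
\end{equation}
In particular, $\|v_k\|\leq2\rho$. For $0<t\leq1$, the point $\exp_{p_k}(tu_k)$ is at distance $(1-t)d_k$ from $p_*$. Hence Lemma~\ref{le:loc}(ii) and \eqref{eq:dir} give
\begin{equation}\label{eq:key}
d(\exp_{p_k}(tv_k),p_*)\leq(1-t)d_k+t\,\theta d_k^{1+\mu}<d_k,\qquad0<t\leq1.
\end{equation}
Taking $t=\alpha_k$, we see that $\{d_k\}$ decreases from the first index at which $d_k<\rho$. A subsequence tends to zero, so (c) holds, with order $1$. This settles the order when $\mu=0$; for $\mu>0$ it will follow from \eqref{eq:rate}.

Now assume \eqref{eq:small}. By \eqref{eq:dir}, $(1-\theta)d_k\leq\|v_k\|\leq\kappa\lambda\|X(p_k)\|$. Together with \eqref{eq:key} for $t=1$, this gives
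$$
\|X(\exp_{p_k}v_k)\|\leq L\theta d_k^{1+\mu}\leq\frac{L\theta\kappa\lambda}{1-\theta}\,d_k^{\mu}\,\|X(p_k)\|\leq\sqrt{1-2\sigma}\,\|X(p_k)\|
$$
for large $k$. The last inequality holds for $\mu>0$ because $d_k\to0$, and for $\mu=0$ by \eqref{eq:small} if $\kappa$ is chosen close to $1$. Squaring, we get $\varphi(\exp_{p_k}v_k)\leq\varphi_k-\sigma\|X(p_k)\|^2$, so $\alpha_k=1$. Then \eqref{eq:key} yields $d_{k+1}\leq\theta d_k^{1+\mu}$ for large $k$, and \eqref{eq:rate} follows on letting $\kappa\downarrow1$.
\end{proof}

Estimate \eqref{eq:dir} and the case $t=1$ of \eqref{eq:key} are the usual ones for the nonsmooth Newton method; see \cite{QiSun} and \cite[Lemma~4.1]{OF}. The comparison of residuals that gives $\alpha_k=1$ is also known; see \cite{Qi,DFK,OO}. The saving in this part comes from using \eqref{eq:key} for all $t$.

\begin{remark}
Condition \eqref{eq:small} asks nothing beyond \cite{OO}. To obtain unit steps, the proof given there takes $\epsilon$ so small that $\epsilon\lambda(1+K_{p_*})<1$ and
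$$
\frac{(\epsilon+L)\epsilon\lambda^2K_{p_*}}{(1-\epsilon\lambda)\left[1-\epsilon\lambda(1+K_{p_*})\right]}\leq\sqrt{1-2\sigma},
$$
where $K_{p_*}\geq1$ is a geometric constant. This implies the second inequality in \eqref{eq:small}. If {\bf A1} holds with $\mu=0$ for every small $\epsilon$, with $\lambda$ fixed, as it does for a semismooth field at a regular point \cite{OF}, then \eqref{eq:rate} gives superlinear convergence.
\end{remark}

\section{A Counterexample}\label{sec:ex}

This section shows that {\bf A2} cannot be omitted when $M\geq1$. We use the usual memory rule $m_k=\min\{k,M\}$. The example contradicts \cite[Theorem~20]{OO}. It also contradicts \cite[Theorem~19]{OO}, which assumes that $\{v_k\}$ is bounded where Theorem~\ref{th:sing} assumes {\bf A2}.

\begin{theorem}\label{th:ex}
Let $\mathbb{M}=\mathbb{R}$, $M\geq1$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. There are a $C^\infty$ field $X$ and a starting point $p_0$ such that $\Omega_0$ is bounded, $X$ satisfies {\bf A1} at $p_*=1$ for every $\mu\in[0,1]$, and Algorithm~\ref{alg} takes only full Newton steps, with $|v_k|\leq1$. The point $p_*$ is an accumulation point of $\{p_k\}$, but $X(p_*)=\varphi'(p_*)=1$ and $\{p_k\}$ does not converge.
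\end{theorem}

\begin{proof}
For $j\geq1$, put
$$
b_j:=4^{-j},\qquad a_j:=1+b_j,\qquad c_j:=(1-2\sigma)4^{-j^2}.
$$
Let $\psi$ be a smooth function supported in $(1/2,2)$ and equal to $1$ near $1$. Let $h$ be a smooth function that vanishes on $[-1/2,1/2]$ and equals $e^{|x|-1}$ for $|x|\geq3/4$. Define
$$
X(x):=h(x)+\sum_{j\geq1}c_j\,(a_{j+1}-x)\,\psi(4^jx).
$$
The terms of the series have disjoint supports in $(0,1/2)$. For fixed $r$, the $r$th derivative of the $j$th term is $O(4^{jr-j^2})$, uniformly in $x$, so $X$ is smooth. All level sets of $\varphi$ are bounded, since $X(x)\to\infty$ as $|x|\to\infty$.

For $|x-1|<1/4$ we have $X(x)=e^{x-1}$. Thus $0<1/X'(x)\leq e^{1/4}<4/3$, and Taylor's formula gives
$$
|X(1)-X(x)-X'(x)(1-x)|\leq\tfrac12e^{1/4}|x-1|^2\leq\tfrac23|x-1|^{1+\mu}.
$$
So {\bf A1} holds at $1$ with $\delta=1/4$, $\lambda=1$ and $\epsilon=2/3$.

Since $X(a_j)=X'(a_j)=e^{b_j}$, the full Newton step from $a_j$ leads to $a_j-1=b_j$. Near $b_j$ we have $X(x)=c_j(a_{j+1}-x)$, so the full Newton step from $b_j$ leads to $a_{j+1}$. Both steps have length at most $1$, and $0<X(b_j)<c_j$. We claim that $p_0:=a_1$ generates the sequence
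$$
a_1,\ b_1,\ a_2,\ b_2,\ a_3,\ b_3,\ \ldots
$$
For a full Newton step, the test \eqref{eq:test} reads $X(p_k+v_k)^2+2\sigma X(p_k)^2\leq2R_k$. Suppose that the claim holds up to $p_k\in\{a_j,b_j\}$. Then $a_j$ is the current or the previous iterate, so $2R_k\geq e^{2b_j}$. The test is passed in both cases, because
\begin{align*}
X(b_j)^2+2\sigma X(a_j)^2&\leq(1-2\sigma)+2\sigma e^{2b_j}\leq e^{2b_j},\\
X(a_{j+1})^2+2\sigma X(b_j)^2&\leq e^{2b_{j+1}}+b_j\leq e^{2b_j}.
\end{align*}
The last inequality uses $e^{2b_j}-e^{2b_{j+1}}\geq2(b_j-b_{j+1})=\frac32b_j$. This proves the claim. The accumulation points of $\{p_k\}$ are therefore $0$ and $1$, and $X(1)=\varphi'(1)=1$.
\end{proof}

Here the uphill steps are those that start at some $b_j$. For them, $|v_k|/|X(p_k)|=1/c_j\to\infty$, so {\bf A2} fails, as Theorem~\ref{th:main} requires.

\section{Conclusions}\label{sec:con}

We gave a short proof of the convergence theorem for the global Newton method of \cite{OO}. It rests on one step size estimate, the alternative in the proof of Theorem~\ref{th:sing}, and inequality \eqref{eq:key}. For $M=0$, it proves the theorem under its original hypotheses. For $M\geq1$, those hypotheses are insufficient, and the conclusion holds exactly when {\bf A2} does. In particular, it holds whenever the field is also regular at all other accumulation points of the iterates.

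\end{document}
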